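# Lossy MDL and the price of universality for bounded vectors at a fixed slope

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal lossy compression, under squared error, of $n$ vectors in the unit ball of $\mathbb R^d$. The cost is the code length plus $\beta/2$ times the total squared error, with $\beta$ fixed. Put $r=\max\{1,\lfloor\beta\rfloor\}$. We show that a lossy Minimum Description Length code has redundancy at most $Cd(\log n)^r$ for every i.i.d. source, where $C$ depends only on $\beta$. If $\beta$ is not an integer, this is the exact order of the minimax redundancy when $(\log n)^{r-1}\le d\le\sqrt n$, and the exponent $r$ is exact for each fixed $d\ge r$. The reason is geometric. In any dimension, every optimal reproduction distribution lies on an analytic set of dimension at most $r-1$, and can be replaced, to accuracy $\epsilon$, by one with $C(\log 1/\epsilon)^{r-1}$ atoms.

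## Contents

1. Introduction
2. Principles and Main Results
3. Geometric properties of the lossy likelihood
4. Three Examples
5. The minimax redundancy
6. Conclusion

A. Proof of Lemma 4

## 1 Introduction

### 1.1 The Problem and Its Formulation

Madiman and Kontoyiannis [13] treat the choice of a lossy code as the statistical problem of estimating an optimal reproduction distribution. They show that a lossy version of the Minimum Description Length (MDL) principle eventually selects the right model for it. Their general theorems assume a finite alphabet, and they leave other alphabets open.

We take up the case of vectors under squared error, when nothing is known about the source except a bound on its norm. No parametric model is given in advance. We ask how large a model lossy MDL needs, and how much it must pay for it.

Let $B$ be the closed unit ball of $\mathbb R^d$. For strings $x,y$ of $n$ vectors, write $\|x-y\|^2=\sum_i|x_i-y_i|^2$. Logarithms are natural and code lengths are in nats.

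**Definition 1.** A *code* maps each $x\in B^n$ to a word of a prefix-free binary code, of length $\mathrm{len}(x)$, from which a reproduction $y(x)$ is decoded. Its *cost* at slope parameter $\beta>0$ is
$$\mathrm{cost}_\beta(x)=\mathrm{len}(x)+\tfrac\beta2\|x-y(x)\|^2 .$$
It is *$D$-semifaithful* if $\|x-y(x)\|^2\le nD$ for all $x$.

This is the fixed-slope criterion of [4, 25]. For a known i.i.d. source $P$ with rate-distortion function $R(P,D)$, the best asymptotic cost per letter is
$$F_\beta(P)=\inf_D\{R(P,D)+\beta D/2\}.$$

**Definition 2.** The *minimax redundancy* is
$$\mathcal R_n(d,\beta)=\inf_{\text{codes}}\ \sup_P\ \big\{E_{P^n}[\mathrm{cost}_\beta(X_1^n)]-nF_\beta(P)\big\},$$
where $P$ ranges over all distributions on $B$.

For non-integer $\beta>1$ and large $n$, we prove that
$$\mathcal R_n(d,\beta)\asymp d(\log n)^{\lfloor\beta\rfloor}\qquad\text{when }(\log n)^{\lfloor\beta\rfloor-1}\le d\le\sqrt n, \tag{1}$$
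with constants depending only on $\beta$. The dimension enters linearly, although the class of sources is nonparametric. The exponent is set by the slope, and it rises by one each time $\beta$ passes an integer. For a ball of radius $\rho$, replace $\beta$ by $\beta\rho^2$.

### 1.2 Codes, Measures and Earlier Work

On finite alphabets, universal lossy codes with total redundancy $O(\log n)$ exist under regularity conditions [26, 9]. Mahmood and Wagner [14] show that at a fixed distortion level the worst-case redundancy can be of order $\sqrt n$. That loss comes from fluctuations of the empirical rate-distortion function, and it does not arise at a fixed slope. On continuous alphabets, Raginsky [17] treats parametric families. Linder, Lugosi and Zeger [10] treat all bounded real sources at a fixed rate, with a per-letter redundancy that decays logarithmically.

By the codes–measures correspondence of Kontoyiannis and Zhang [9], it is enough to describe a good reproduction distribution. Under squared error, finding the best one is the same problem as nonparametric maximum likelihood for Gaussian location mixtures [11]. On the line, the solution for a bounded source is discrete [7, 19], and Polyanskiy and Wu [16] bound its number of atoms in terms of the range of the data.

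In $\mathbb R^d$, standard approximation methods give two bounds.

- Matching moments, as in [8, 21], uses $O_d((\log 1/\epsilon)^d)$ atoms and gives redundancy $O_d((\log n)^{d+1})$.
- Sampling atoms at random uses $O(1/\epsilon)$ of them and gives redundancy $O(\sqrt{nd\log n})$.

Neither method uses the optimality of the distribution being approximated. We use it through the Hessian that governs cluster splitting in deterministic annealing [20]. This Hessian has at most $\lfloor\beta\rfloor$ non-positive eigenvalues. A Morse-theoretic argument, in the manner of Andreotti and Frankel [1], then removes one more dimension, which makes the exponent in (1) exact.

### 1.3 Outline

Section 2 states the results. Section 3 proves the geometric theorems, and Section 4 gives examples. Section 5 proves the coding theorem and its converse. Appendix A contains a calculation with spherical harmonics.

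## 2 Principles and Main Results

### 2.1 Conventions and Notation

Throughout, $\beta>0$ is fixed and
$$r=\max\{1,\lfloor\beta\rfloor\}.$$
The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line. "For large $n$" also refers to a threshold depending only on $\beta$. The empirical distribution of $x\in B^n$ is $\hat P_x$.

For a slope parameter $\alpha\in(0,\beta]$ and a distribution $Q$ on $\mathbb R^d$, put
$$K(x,y)=e^{-\alpha|x-y|^2/2},\qquad f_Q(x)=\int K(x,y)\,Q(dy),\qquad g_Q(x)=\int|x-y|^2K(x,y)\,Q(dy).$$
We take $\alpha=\beta$ unless stated otherwise. The *Gibbs channel* of $Q$ is $K(x,y)Q(dy)/f_Q(x)$.

**Fact 1. [Optimal Reproduction Distributions]** (See [5, 11, 19].) For every $P$ on $B$,
$$F_\alpha(P)=\min_Q E_P[-\log f_Q(X)].$$
A distribution $Q$ attains the minimum if and only if
$$E_P[K(X,y)/f_Q(X)]\le1\quad\text{for all }y\in\mathbb R^d. \tag{2}$$
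Equality then holds on the support of $Q$, which lies in $B$. We call such a $Q$ *optimal at $\alpha$*. A channel minimizing $I(X;Y)+\frac\alpha2E|X-Y|^2$ is the Gibbs channel of its output distribution, and that distribution is optimal.

### 2.2 Likelihood-based coding principles

The fixed-slope form of the pseudo-lossy log likelihood of [13] is
$$L_n(Q,x)=-\sum_{i=1}^n\log f_Q(x_i).$$

**Definition 3.** A *lossy maximum likelihood (LML) estimate* is any minimizer of $L_n(\cdot,x)$. The minimum is $nF_\beta(\hat P_x)$.

Let $n\ge3$, and fix a $1/n$-net $\mathcal Y\subset B$ with at most $(2n+1)^d\le n^{2d}$ points. Let $\mathcal Q_k$ be the set of distributions on $\mathcal Y$ that have at most $k$ atoms, with weights that are multiples of $n^{-2}$. These models are nested. Since $|\mathcal Q_k|\le(n^{2d}(n^2+1))^k\le2^{-k}n^{5dk}$, the following penalty satisfies Kraft's inequality, as in [2].

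**Definition 4.** A *lossy MDL (LMDL) estimate* is any minimizer of
$$L_n(Q,x)+5kd\log n\qquad\text{over }k\ge1,\ Q\in\mathcal Q_k.$$

### 2.3 Main Results

The first two theorems make the following assumption, with no regularity condition on the source.

> $(\star)$ $P$ is a distribution on $B\subset\mathbb R^d$, $\alpha\in(0,\beta]$, and $Q$ is optimal for $P$ at $\alpha$.

**Theorem 1. [Dimension of the Support]** *Under $(\star)$, $Q$ is supported on a compact real-analytic set of dimension at most $r-1$. If $\beta<2$, this set has at most $C$ points.*

For non-integer $\beta$ and $d\ge r$, the dimension $r-1$ is attained (Section 4.1).

**Theorem 2. [Sparse Approximation]** *Under $(\star)$, for each $\epsilon\in(0,1/2)$ there is a distribution $Q'$ on the support of $Q$, with at most $C(\log 1/\epsilon)^{r-1}$ atoms, such that*
$$|f_{Q'}(x)-f_Q(x)|+|g_{Q'}(x)-g_Q(x)|\le\epsilon\qquad\text{for all }x\in B.$$

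The next two theorems describe the estimators. In the worst case over data strings, the MLE/MDL dichotomy begins at $\beta=2$.

**Theorem 3. [Behavior of the LML Estimator]** *If $\beta<2$, every LML estimate has at most $C$ atoms, for all $n$, $d$ and $x\in B^n$. If $\beta>2$ and $d\ge2$, then for large $n$ there is an $x\in B^n$ whose LML estimate is unique and has $n$ atoms.*

**Theorem 4. [Behavior of the LMDL Estimator and Code]** *Let $n\ge3$ and $d\ge1$.*

*(i) For every $x\in B^n$, every LMDL estimate has at most $C(\log n)^{r-1}$ atoms.*

*(ii) There is a code such that, for every $x\in B^n$,*
$$\mathrm{cost}_\beta(x)\le nF_\beta(\hat P_x)+Cd(\log n)^r .$$

*(iii) For each $D\ge2/n^2$ there is a $D$-semifaithful code, not depending on $\beta$, such that*
$$\mathrm{len}(x)\le nR(\hat P_x,D)+C(1+1/D)\,d(\log n)^r$$
*whenever $R(\hat P_x,\cdot)$ has a supporting line at $D$ with slope in $[-\beta/2,0]$.*

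**Theorem 5. [Minimax Redundancy]** *For all $n\ge3$ and $d\ge1$,*
$$\mathcal R_n(d,\beta)\le Cd(\log n)^r.$$
*If $\beta$ is not an integer, then for large $n$:*

*(i) $\mathcal R_n(d,\beta)\ge c\,d(\log n)^r$ whenever $(\log n)^{r-1}\le d\le\sqrt n$;*

*(ii) $\mathcal R_n(d,\beta)\ge c\,(\log n)^r/(\log\log n)^{r-1}$ whenever $d\ge r$.*

**Remark 1.** The constant $C$ comes from a compactness argument, and we have no explicit bound for it. The results concern a fixed slope. They do not cover slopes that grow with $d$.

## 3 Geometric properties of the lossy likelihood

Since $(\star)$ allows any $\alpha\le\beta$, we may assume in this section that $\beta\ge1$. Then $r=\lfloor\beta\rfloor$, and $\kappa=1-\beta/(r+1)$ is positive.

Let $\mu$ be the probability measure on $B$ proportional to $e^{-\alpha|x|^2/2}f_Q(x)^{-1}P(dx)$, and put
$$V(y)=\tfrac12\langle y,y\rangle-\frac1\alpha\log\int e^{\alpha\langle x,y\rangle}\mu(dx).$$
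The left side of (2) is a constant multiple of $e^{-\alpha V(y)}$. So $Q$ is supported on the set $Z(V)$ of global minimizers of $V$.

Let $\mu_y$ be $\mu$ tilted by $e^{\alpha\langle x,y\rangle}$ and normalized, and let $m(y)$ be its mean. Then
$$\nabla V(y)=y-m(y),\qquad\nabla^2V(y)=I-\alpha\,\mathrm{Cov}(\mu_y).$$
The covariance has trace at most 1, so its $(r+1)$-th largest eigenvalue is at most $1/(r+1)$. Hence, at every real $y$,
$$\nabla^2V(y)\text{ has at most }r\text{ eigenvalues less than }\kappa. \tag{3}$$

### 3.1 Reduction to a compact family

Put $k_0=\lceil12\beta e^{12\beta}\rceil$ and $\eta=1/(26\beta^2)$. Let $\Omega\subset\mathbb C^{k_0}$ be the open $\eta$-neighborhood of the real ball of radius 4. Let $\mathcal W$ be the set of holomorphic functions $W$ on $\Omega$ that are bounded by 30, are real at real points, and satisfy the following for real $|u|\le4$:

- **(W1)** $\nabla^2W(u)$ has at most $r$ eigenvalues less than $\kappa$;
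- **(W2)** $|\nabla W(u)-u|\le1$.

The family $\mathcal W$ depends only on $\beta$. By Montel's theorem it is compact under locally uniform convergence. Let $Z(W)$ be the set of minimizers of $W$ on the real ball of radius 4. By (W2), $W$ increases radially outside the unit ball, so $Z(W)$ lies in the unit ball.

Appending zero coordinates does not change $Z(V)$, so we may assume $d>k_0$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and put
$$T=\{y\in\mathbb C^d:\ |\mathrm{Re}\,y|\le6,\ |\mathrm{Im}\,y|\le1/(2\beta)\}.$$

**Lemma 1.** *There are $W\in\mathcal W$ and a holomorphic map $\psi:\Omega\to T$ that restricts to an analytic embedding of the real points into $\mathbb R^d$ and maps $Z(W)$ onto $Z(V)$.*

*Proof.* Let $E\cong\mathbb R^{k_0}$ be spanned by $k_0$ leading eigenvectors of $\int xx^{\mathsf T}d\mu$, and let $\Pi$ be the projection onto $E^\perp$. For unit vectors $w$ in the complexification of $E^\perp$,
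$$\int|\langle x,w\rangle|^2d\mu\le1/k_0. \tag{4}$$

For $y\in T$, the integral $\int e^{i\alpha\langle x,\mathrm{Im}\,y\rangle}d\mu_{\mathrm{Re}\,y}$ is within $\alpha|\mathrm{Im}\,y|\le1/2$ of 1. So $V$ and $m$ extend holomorphically to $T$, with $|V|\le30$, and the complex measure $\mu_y$ satisfies
$$|\mu_y|\le2\mu_{\mathrm{Re}\,y}\le2e^{12\beta}\mu.$$
Since $Dm=\alpha(\int xx^{\mathsf T}d\mu_y-mm^{\mathsf T})$, Cauchy–Schwarz and (4) give, on $T$,
$$\|Dm\|\le6\beta,\qquad\|\Pi\,Dm\,\Pi\|\le6\beta e^{12\beta}/k_0\le\tfrac12. \tag{5}$$

For real $u\in E$ with $|u|\le5$, the map $v\mapsto\Pi m(u+v)$ is a contraction of the real unit ball of $E^\perp$. Call its fixed point $v(u)$. Every critical point of $V(u+\cdot)$ on $E^\perp$ is a fixed point in that ball. Since $V$ is coercive, $v(u)$ is the unique minimizer of $V(u+\cdot)$.

Now let $u_0$ be real with $|u_0|\le4$, and let $u$ be complex with $|u-u_0|<\eta$. On the closed complex ball $|v-v(u_0)|\le12\beta\eta$ we have $u+v\in T$. By (5), the same map is a contraction of this ball into itself. Its fixed point is holomorphic in $u$, being a uniform limit of iterates. These local extensions agree at real points, so they define one holomorphic map $v$ on $\Omega$.

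Put $\psi(u)=u+v(u)$ and $W=V\circ\psi$. At real points, $\nabla W(u)=u-(I-\Pi)m(\psi(u))$, which gives (W2). Also $\Pi\nabla V(\psi(u))=0$, so
$$\nabla^2W=(D\psi)^{\mathsf T}\,\nabla^2V\,(D\psi).$$
Since $|D\psi\,w|\ge|w|$, an $(r+1)$-dimensional subspace on which $\nabla^2W<\kappa$ would give one on which $\nabla^2V<\kappa$. Thus (3) gives (W1). Finally $Z(V)\subset B$, so $\psi(Z(W))=Z(V)$. □

### 3.2 The dimension of the set of minimizers

Homology is taken with coefficients in $\mathbb Z/2$.

**Fact 2.** [12, 3] A nonempty compact zero set $Z$ of a real-analytic function on an open subset of Euclidean space is triangulable, and hence is a retract of a neighborhood. If $Z$ has dimension $q$, then $H_q(Z)\ne0$.

**Fact 3.** [15, §§3, 5] Let $A_0\subset A_1$ be compact sublevel sets, at regular values, of a smooth function. If all critical points in $A_1$ are nondegenerate with index at most $r$, then $H_j(A_1,A_0)=0$ for $j>r$.

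**Lemma 2.** *For every $W\in\mathcal W$, the set $Z=Z(W)$ has dimension at most $r-1$.*

*Proof.* We work in the real ball of radius 4. Let $N$ be a neighborhood that retracts onto $Z$. Choose $\delta\in(0,1)$ with $\{W\le\min W+3\delta\}\subset N$.

By Sard's theorem there is a vector $\ell$ with $|\ell|<\min\{\delta/4,1/10\}$ such that $\tilde W=W+\langle\ell,\cdot\rangle$ has only nondegenerate critical points. They have index at most $r$, by (W1). Choose a regular value $t\in(\min W+\delta,\min W+2\delta)$, and put
$$A_0=\{\tilde W\le t\},\qquad A_1=\{\tilde W\le W(0)+2\}.$$
Then $Z\subset A_0\subset N$ and $A_0\subset A_1$.

By (W2), $\tilde W(u)-W(0)$ is within $1.1|u|$ of $|u|^2/2$, and $\tilde W$ has positive radial derivative for $|u|>1.1$. So $A_1$ contains the ball of radius 1.1 in its interior and avoids the sphere of radius 4. It is a regular sublevel set and is star-shaped, hence contractible.

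For $q\ge r\ge1$, both outer groups in the exact sequence
$$H_{q+1}(A_1,A_0)\to H_q(A_0)\to H_q(A_1)$$
vanish, so $H_q(A_0)=0$. Since $Z$ is a retract of $A_0$, also $H_q(Z)=0$. By Fact 2, $\dim Z<r$. □

### 3.3 Uniform approximation

A bound on the dimension is not enough for coding, because the constants must be uniform over sources. Weierstrass division supplies this uniformity.

**Lemma 3.** *For every $W\in\mathcal W$ and $\epsilon\in(0,1/2)$, there is a linear space of bounded Borel functions on $Z(W)$, of dimension at most $C(\log1/\epsilon)^{r-1}$, with the following property. Every holomorphic $g$ on $\Omega$ that is bounded by 1 and real at real points is within $\epsilon$ of this space, uniformly on $Z(W)$. If $r=1$, then $|Z(W)|\le C$.*

*Proof.* By compactness, it suffices to find one constant that works for all $W$ in a neighborhood of a given $W_0\in\mathcal W$. As $W\to W_0$, we have $\min W\to\min W_0$, and $Z(W)$ is eventually contained in any given neighborhood of $Z(W_0)$. We may cover $Z(W_0)$ by finitely many small open sets and approximate separately on disjoint pieces of the cover. So it suffices to work near one point $u_0\in Z(W_0)$.

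*Step 1: reduction to $r$ variables.* Take orthonormal coordinates $(a,b)\in\mathbb R^r\times\mathbb R^{k_0-r}$ centered at $u_0$ in which $\partial_b^2W_0(u_0)$ is invertible. This is possible by (W1).

Apply the holomorphic implicit function theorem in its contraction form. On a fixed complex neighborhood of $u_0$, and for all $W$ near $W_0$, the equation $\partial_bW=0$ is equivalent to $b=b_W(a)$. The function $b_W$ is holomorphic, is real for real $a$, and tends uniformly to $b_{W_0}$ as $W\to W_0$. Put
$$\Gamma_W(a)=W(a,b_W(a))-\min W.$$
Every point of $Z(W)$ near $u_0$ has $b=b_W(a)$ and $\Gamma_W(a)=0$.

The function $\Gamma_{W_0}$ is not identically zero. Otherwise $Z(W_0)$ would contain an $r$-dimensional manifold, contrary to Lemma 2.

*Step 2: removal of one more variable.* After a real rotation, write $a=(a',t)\in\mathbb C^{r-1}\times\mathbb C$ with $\Gamma_{W_0}(0,\cdot)\not\equiv0$. Choose small $\rho,\rho'>0$ such that $\Gamma_{W_0}$ has no zero on
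$$\{|a'|_\infty\le2\rho',\ \rho/2\le|t|\le\rho\}.$$
The same then holds for $\Gamma_W$ when $W$ is near $W_0$. By the argument principle, $\Gamma_W(a',\cdot)$ has a fixed number $\nu$ of zeros in $|t|<\rho/2$. When $r=1$, this bounds $|Z(W)|$ and finishes the proof.

Let $\pi(a',t)$ be the monic polynomial in $t$ with these zeros. Its coefficients are bounded and holomorphic in $a'$, and $|\pi(a',\zeta)|\ge(\rho/2)^\nu$ for $|\zeta|=\rho$. Put $\tilde g(a)=g(a,b_W(a))$ and consider
$$\frac1{2\pi i}\oint_{|\zeta|=\rho}\tilde g(a',\zeta)\,\frac{\pi(a',\zeta)-\pi(a',t)}{\pi(a',\zeta)(\zeta-t)}\,d\zeta=\sum_{j<\nu}\tilde g_j(a')\,t^j .$$
By Cauchy's formula, this equals $\tilde g(a',t)$ wherever $\pi(a',t)=0$. The coefficients $\tilde g_j$ are holomorphic on $|a'|_\infty<2\rho'$, and are bounded there uniformly in $W$ and $g$.

Truncate their Taylor series below degree $N$ in each variable. The error on $|a'|_\infty\le\rho'$ is $O(2^{-N})$. So on the part of $Z(W)$ near $u_0$, the function $g$ is within $O(2^{-N})$ of the span of $\nu N^{r-1}$ fixed monomials. Take real parts and $N=O(\log1/\epsilon)$. □

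### 3.4 Proofs of Theorems 1 and 2

Theorem 1 follows from Lemmas 1–3, since $Q$ is supported on $Z(V)=\psi(Z(W))$.

For Theorem 2, note that for $x\in B$ the functions
$$y\mapsto e^{-\alpha\langle x-y,x-y\rangle/2},\qquad y\mapsto\langle x-y,x-y\rangle\, e^{-\alpha\langle x-y,x-y\rangle/2}$$
are holomorphic and bounded by an absolute constant on $T$. Compose them with $\psi$ and apply Lemma 3. On $Z(V)$ they are all within $\epsilon/4$ of one linear space, of dimension $J\le C(\log1/\epsilon)^{r-1}$.

The mean of a bounded random vector in $\mathbb R^J$ lies in the convex hull of its range. By Carathéodory's theorem, some $Q'$ with at most $J+1$ atoms in the support of $Q$ gives every function in this space the same integral as $Q$ does. This $Q'$ satisfies Theorem 2. □

## 4 Three Examples

Let $s\ge1$ be an integer with $\beta>s+1$. Let $\sigma$ be the uniform distribution on the unit sphere $S^s\subset\mathbb R^{s+1}$.

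### 4.1 The sphere

Put
$$j_0(t)=\log\int e^{\beta t\omega_1}\sigma(d\omega)-\beta t^2/2.$$
The product formula for Bessel functions [24, §15.41] gives $\int e^{z\omega_1}d\sigma=\prod_l(1+z^2/z_l^2)$, where the $z_l$ are real and $\sum_l2/z_l^2=1/(s+1)$. Hence
$$j_0'(t)=\beta t\Big[\sum_l\frac{2\beta}{z_l^2+\beta^2t^2}-1\Big].$$
The bracket is positive at 0 and has negative derivative for $t>0$. It is negative at 1, because the tilted mean of $\omega_1$ is less than 1. So $j_0$ has a unique maximizer $t_0\in(0,1)$ on $[0,\infty)$, and $j_0''(t_0)<0$.

It follows that, for $d\ge s+1$, the function $y\mapsto\int K(\omega,y)\,\sigma(d\omega)$ on $\mathbb R^d$ attains its maximum $f^*$ exactly on $t_0S^s$. If $Q$ is uniform on $t_0S^s$, then $f_Q=f^*$ on $S^s$ by symmetry. So (2) holds for $P=\sigma$, and $Q$ is optimal. Taking $s=r-1$ shows that Theorem 1 is sharp for non-integer $\beta>2$.

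### 4.2 The polygon, and the proof of Theorem 3

The first assertion of Theorem 3 is contained in Theorem 1. For the second, let $x_1,\dots,x_n$ be the vertices of a regular polygon on the unit circle, with one vertex at angle 0. Symmetric configurations are used in [23] for a related purpose, to show that the estimate need not be unique.

By strict convexity, the values $f_Q(x_i)$ are the same for all optimal $Q$. By symmetry they do not depend on $i$. So $\mu$ is uniform on the polygon, and $Z(V)$ lies in its plane.

At the point $y$ with polar coordinates $(t,\phi)$,
$$\frac1n\sum_ie^{\beta\langle x_i,y\rangle}=\sum_{l\in\mathbb Z}I_{ln}(\beta t)\cos(ln\phi),$$
where the modified Bessel functions $I_l$ are positive for $t>0$. This is largest exactly when $\phi\in(2\pi/n)\mathbb Z$. Along these rays, $-\beta V$ converges to $j_0$ (with $s=1$) in $C^2[0,1]$ as $n\to\infty$. So for large $n$ it has a unique maximizer $t_n>0$, and $Z(V)=\{t_nx_1,\dots,t_nx_n\}$.

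The matrix $K(x_i,t_nx_j)$ is circulant. Its eigenvalues are positive multiples of $\sum_{l'\equiv l\ (\mathrm{mod}\ n)}I_{l'}(\beta t_n)$, so it is invertible. Since $f_Q(x_i)$ is constant, $Q$ must be uniform on all $n$ points. □

### 4.3 A sphere bent through many directions

The converse needs a source whose optimal reproductions span many dimensions. We obtain one by adding small spherical harmonics as extra coordinates.

**Fact 4.** [6, 22] The spherical harmonics of degree $j\ge1$ on $S^s$ form a space of dimension $h_j\asymp j^{s-1}$. A suitably scaled orthogonal basis gives a map $\Phi_j:S^s\to\mathbb R^{h_j}$, with $\Phi_1(\omega)=\omega$, such that
$$|\Phi_j|=1,\qquad\int\Phi_j\,d\sigma=0,\qquad\int\Phi_j\Phi_j^{\mathsf T}d\sigma=I/h_j,\qquad\langle\Phi_j(\omega),\Phi_j(\theta)\rangle=G_j(\omega\cdot\theta).$$
Different degrees are orthogonal. The Gegenbauer polynomial $G_j$ has degree $j$ and leading coefficient $\ell_j\asymp2^jj^{-(s-1)/2}$. For continuous $\varphi$, the Funk–Hecke formula states that
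$$\int\varphi(\omega\cdot\theta)\,\Phi_j(\omega)\,\sigma(d\omega)=\hat\varphi_j\,\Phi_j(\theta),\qquad\hat\varphi_j=\int\varphi(\omega\cdot\theta)\,G_j(\omega\cdot\theta)\,\sigma(d\omega).$$
Put $G_0=1$, and call $\varphi$ *positive definite* if $\hat\varphi_j\ge0$ for all $j\ge0$. This property is preserved by sums, products and uniform limits.

For $m\ge1$ and small $\tau>0$, put $b_j=\tau/j$ for $2\le j\le m$, and choose $b_1>0$ so that $\sum_jb_j^2=1$. Define
$$\Phi(\omega)=(b_j\Phi_j(\omega))_{j=1}^m\in\mathbb R^p,\qquad p=\sum_{j\le m}h_j\asymp m^s .$$
Then $|\Phi|=1$. For $z\in\mathbb R^p$, put
$$J(z)=\log\int e^{\beta\langle\Phi,z\rangle}d\sigma-\beta|z|^2/2,\qquad J^*=\max J,$$
and let $\sigma_z$ be $\sigma$ tilted by $e^{\beta\langle\Phi,z\rangle}$ and normalized.

**Lemma 4.** *There is a $\tau>0$, depending only on $\beta$, such that for every $m$ there are numbers $\gamma_j$ with the following properties. Write $z^*(\theta)=(b_j\gamma_j\Phi_j(\theta))_{j=1}^m$.*

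*(a) For all $\theta\in S^s$, $J(z^*(\theta))=J^*$ and $|z^*(\theta)|\le1$.*

*(b) For each $|z|\le1$ there is a $\theta$ with $J^*-J(z)\ge c|z-z^*(\theta)|^2$.*

*(c) For all $j\ge1$, $\int\Phi_j\,d\sigma_{z^*(\theta)}=\gamma_j\Phi_j(\theta)$.*

*(d) For $1\le j\le2m$, $\gamma_j\ge e^{-Cj}$.*

The proof is in Appendix A. For the round sphere the numbers $\gamma_j$ decay factorially. The extra coordinates slow the decay to an exponential one, which is why Theorem 5(i) has no factor $\log\log n$.

## 5 The minimax redundancy

### 5.1 The LMDL code: proof of Theorem 4

**The estimator.** Let $Q$ be optimal for $\hat P_x$ at some $\alpha\le\beta$. Apply Theorem 2 with $\epsilon=1/n$. Then move the atoms to $\mathcal Y$ and round the weights. This gives $Q'\in\mathcal Q_k$ with
$$k\le C(\log n)^{r-1},\qquad|f_{Q'}-f_Q|+|g_{Q'}-g_Q|\le C/n\ \text{ on }B. \tag{6}$$
Both $f_Q$ and $f_{Q'}$ are at least $e^{-2\beta}$ on $B$, so
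$$L_n(Q',x)\le nF_\alpha(\hat P_x)+C. \tag{7}$$
Take $\alpha=\beta$. No distribution has $L_n<nF_\beta(\hat P_x)$, so the order $\hat k$ chosen by LMDL satisfies $5\hat kd\log n\le5kd\log n+C$. This proves (i).

**The codebook.** We use the random coding argument of [9] with a union bound. Let $M_n$ be the probability measure on $\mathcal Y^n$ obtained by normalizing
$$\sum_k\sum_{Q\in\mathcal Q_k}n^{-5dk}Q^n,$$
which has mass at most 1. Every string has $M_n$-mass at least $n^{-6dn}$, since its empirical distribution lies in $\mathcal Q_n$.

Put $A_t(x)=\{y\in\mathcal Y^n:\|x-y\|^2\le t\}$. There are $N\le n^{2dn}(4n+1)$ nonempty sets $A=A_t(\tilde x)$ with $\tilde x\in\mathcal Y^n$ and $t\in\{0,\dots,4n\}$. Draw codewords independently from $M_n$. The first $\lceil(1+\log N)/M_n(A)\rceil$ of them all miss $A$ with probability at most $1/(eN)$. So we can fix a sequence of codewords for which this happens for no $A$.

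Rounding $x$ to $\mathcal Y^n$ changes $\|x-y\|^2$ by at most 4. Encode the index of a codeword by an Elias code. Then for all $x\in B^n$ and $t\ge0$ with $A_t(x)\neq\emptyset$, some codeword satisfies
$$\|x-y\|^2\le t+9,\qquad\text{length}\le-\log M_n(A_t(x))+O(\log(nd)). \tag{8}$$

**Fixed slope.** For $Q'$ as in (6), with $\alpha=\beta$,
$$n^{-5dk}e^{-L_n(Q',x)}\le\int e^{-\beta\|x-y\|^2/2}M_n(dy)\le\sum_{t=0}^{4n}e^{-\beta(t-1)/2}M_n(A_t(x)).$$
Apply (8) with the $t$ that gives the largest term. Some codeword then has cost at most
$$L_n(Q',x)+5kd\log n+C\log(nd).$$
With (6) and (7), this proves (ii). By Fact 1, $F_\beta$ is concave, so $E F_\beta(\hat P_{X_1^n})\le F_\beta(P)$. The upper bound in Theorem 5 follows.

**Fixed distortion.** We first record an estimate. If $S$ is a sum of $n$ independent variables in $[0,4]$, then
$$\Pr\{|S-ES|\le40\}\ge1/(2\sqrt n). \tag{9}$$
Let $\varsigma^2=\mathrm{Var}\,S\le4n$. For $\varsigma<20$, use Chebyshev's inequality. For $\varsigma\ge20$, the Berry–Esseen theorem gives
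$$\Pr\{|S-ES|\le20\}\ge\frac{40e^{-1/2}}{\varsigma\sqrt{2\pi}}-\frac8\varsigma\ge\frac1\varsigma .$$

Suppose the supporting line has slope $-\alpha/2<0$, so that $R(\hat P_x,D)=F_\alpha(\hat P_x)-\alpha D/2$. A channel attaining $R(\hat P_x,D)$ exists by compactness. It has distortion exactly $D$, and by Fact 1 it is the Gibbs channel of an optimal $Q$.

Take $Q'$ as in (6), and pass $x$ through its Gibbs channel. The distortion $S=\|x-Y\|^2$ has mean $\sum_ig_{Q'}(x_i)/f_{Q'}(x_i)=nD+O(1)$. Changing measure and using (7) and (9), we get
$$(Q')^n\big(A_{nD+C}(x)\big)\ge\frac{e^{-L_n(Q',x)+\alpha(nD-C)/2}}{2\sqrt n}\ge\frac c{\sqrt n}\,e^{-nR(\hat P_x,D)} .$$
By (8), some codeword has distortion at most $nD+C$ and length at most $nR(\hat P_x,D)+Cd(\log n)^r$. If the slope is zero, then $D$ is at least the variance of $\hat P_x$. The same conclusion then follows by taking $Q'$ to be a point mass near the mean.

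It remains to remove the excess distortion. While the total exceeds $nD$, choose a position with distortion greater than $D$. Send that position and the point of $\mathcal Y$ nearest to $x_i$. Each such correction costs $O(d\log n)$ and lowers the distortion by at least $D/2$, so $C(1+1/D)$ corrections suffice.

The encoder sends the shortest codeword and list of corrections that meet the constraint. This rule does not involve $\beta$, and (iii) follows. □

### 5.2 The converse in high dimension: proof of Theorem 5(i)

Projecting reproductions onto $B$ cannot increase distortion. So, by Kraft's inequality, every code gives a sub-probability measure $M$ on $B^n$ with
$$\mathrm{cost}_\beta(x)\ge-\log\int\prod_iK(x_i,y_i)\,M(dy). \tag{10}$$

**The case $r=1$.** Let $P$ be the point mass at a uniformly chosen $\xi\in B$, so that $F_\beta(P)=0$. The ball $B$ contains a cube of side $2/\sqrt d$. Hence, for every $y$,
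$$E_\xi\prod_iK(\xi,y_i)\le\frac{(2\pi/\beta n)^{d/2}}{\mathrm{vol}\,B}\le\Big(\frac{\pi d}{2\beta n}\Big)^{d/2}.$$
By (10) and Jensen's inequality, $\mathcal R_n(d,\beta)\ge cd\log n$ for $d\le\sqrt n$ and large $n$.

**The case $r\ge2$.** Use Section 4.3 with $s=r-1$ and $m=\lfloor c_0\log n\rfloor$. We take $c_0$ small enough that $4p\le(\log n)^s\le d$, and restrict it once more below.

Let $U:\mathbb R^p\to\mathbb R^d$ be a uniformly random linear isometry. The source $P_U$ emits $X_i=U\Phi(\omega_i)$, where the $\omega_i$ are independent with law $\sigma$. We will show that a good reproduction reveals the range of $U$.

Put $f^*=e^{J^*-\beta/2}$. The value $K(\Phi(\omega),z^*(\theta))$ depends only on $\omega\cdot\theta$. So if $Q$ is the law of $Uz^*(\theta)$ with $\theta\sim\sigma$, then $f_Q=f^*$ on the support of $P_U$. Hence $F_\beta(P_U)\le-\log f^*$. By (10), the redundancy averaged over $U$ is at least $E[-\log L]$, where
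$$L=\int\prod_i\frac{K(X_i,y_i)}{f^*}\,M(dy).$$

Let $\delta=n^{-1/8}$, and let $\mathcal T$ be the event that $|n^{-1}\sum_i\Phi_j(\omega_i)|\le\delta$ for $1\le j\le2m$. By Chebyshev's inequality, $\Pr(\mathcal T)\ge1-2m/(n\delta^2)\ge1/2$ for large $n$.

For $y\in B^n$, write $y_i=Uz_i+y_i^\perp$ with $y_i^\perp$ orthogonal to the range of $U$. Then
$$\Lambda_U(y):=E\Big[1_{\mathcal T}\prod_i\frac{K(X_i,y_i)}{f^*}\,\Big|\,U\Big]=\exp\Big\{-\sum_i\big(J^*-J(z_i)+\tfrac\beta2|y_i^\perp|^2\big)\Big\}\ \Big(\bigotimes_i\sigma_{z_i}\Big)(\mathcal T). \tag{11}$$
The same formula without $\mathcal T$ shows that $EL\le1$. Jensen's inequality, applied on $\mathcal T$ and on its complement, gives
$$E[-\log L]\ge-\tfrac12\log\sup_{y\in B^n}E_U\Lambda_U(y)-\log2. \tag{12}$$

Choose $\theta_i$ for $z_i$ as in Lemma 4(b). The sum in the exponent of (11) is at least $c_1\sum_i|y_i-Uz^*(\theta_i)|^2$, for a constant $c_1\in(0,1/2]$. Suppose that
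$$\Lambda_U(y)>e^{-c_1n\delta^2}. \tag{13}$$
We draw three consequences.

*First, the reproductions are close to the optimal set.* Directly from (11),
$$\sum_i|y_i-Uz^*(\theta_i)|^2\le n\delta^2=n^{3/4}. \tag{14}$$

*Second, the $\theta_i$ are well spread.* For $1\le j\le2m$, the vector $n^{-1}\sum_i\int\Phi_j\,d\sigma_{z_i}$ has norm at most $2\delta$. Otherwise Hoeffding's inequality would bound the last factor of (11) by $e^{-n\delta^2/2}$, contrary to (13). The map $z\mapsto\int\Phi_j\,d\sigma_z$ is $\beta$-Lipschitz, because its derivative is $\beta$ times a cross-covariance of unit vectors. So (14) and Lemma 4(c) give
$$\Big|\frac1n\sum_i\Phi_j(\theta_i)\Big|\le\frac{(\beta+2)\delta}{\gamma_j},\qquad1\le j\le2m. \tag{15}$$

*Third, the reproductions span $p$ directions.* For a unit vector $w=(w_j)\in\mathbb R^p$, put $q(\theta)=\langle w,z^*(\theta)\rangle$. Then $|q|\le1$ and $q^2$ is a polynomial of degree at most $2m$. Therefore
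$$q^2=\int q^2d\sigma+\sum_{j=1}^{2m}\langle w_j',\Phi_j\rangle,\qquad|w'_j|\le\sqrt{h_j},\qquad\int q^2d\sigma=\sum_{j\le m}\frac{b_j^2\gamma_j^2|w_j|^2}{h_j}.$$
By (15) and Lemma 4(d), there is a constant $C_1$, not depending on $c_0$, with
$$\frac1n\sum_iq(\theta_i)^2\ge e^{-C_1m}-\delta e^{C_1m}.$$
Take $c_0\le1/(32C_1)$. The right side is then at least $n^{-1/32}-n^{-3/32}$.

Let $Y$ be the $n\times d$ matrix with rows $y_i$. By (14), it is within $n^{3/8}$ in operator norm of the matrix with rows $Uz^*(\theta_i)$. So for large $n$, the square of its $p$-th singular value is at least $n^{31/32}/2$.

Let $e_1,\dots,e_p$ be leading right singular vectors of $Y$. They depend on $y$ only. Since $\sum_i|y_i^\perp|^2\le n^{3/4}$, we conclude that (13) implies
$$\mathrm{dist}(e_l,\operatorname{range}U)^2\le2n^{-7/32}\le\varepsilon:=n^{-1/5},\qquad l=1,\dots,p. \tag{16}$$

We now bound the probability of (16). By rotation invariance, we may fix the range and let the frame $(e_l)$ be uniformly random. Given $e_1,\dots,e_{l-1}$, the vector $e_l$ is uniform on the unit sphere of their orthogonal complement. Projecting the range onto this complement does not increase its distance from $e_l$. The squared distance to the projection has the law of $\chi_a^2/(\chi_a^2+\chi_b^2)$, with independent chi-squared variables, $b\le p$ and $a\ge d-2p\ge d/2$. The probability that it is at most $\varepsilon$ is at most
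$$\Pr\{\chi_a^2\le2\varepsilon\chi_b^2\}\le E\,e^{\chi_b^2/4-\chi_a^2/(8\varepsilon)}\le2^{b/2}(4\varepsilon)^{a/2}\le(8\varepsilon)^{d/4}.$$

Since $\Lambda_U\le1$, we obtain, for every $y$,
$$E_U\Lambda_U(y)\le e^{-c_1n^{3/4}}+(8n^{-1/5})^{pd/4}.$$
Now $p\asymp(\log n)^{r-1}$ and $d\le\sqrt n$, so $pd\log n=o(n^{3/4})$. The right side is therefore at most $e^{-cd(\log n)^r}$ for large $n$, and (12) completes the proof. □

**Remark 2.** The sources $P_U$ share one rate-distortion function. Let $D$ be a point at which it has a supporting line of slope $-\beta/2$. The same bound then shows that every $D$-semifaithful code has $E\,\mathrm{len}\ge nR(P_U,D)+cd(\log n)^r$ for some $U$.

**Remark 3.** If $k$ atoms always sufficed in Theorem 2 at accuracy $1/n$, Section 5.1 would give redundancy $O(kd\log n)$. So for non-integer $\beta$, the order $(\log1/\epsilon)^{r-1}$ cannot be improved uniformly in $d$.

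### 5.3 The converse in fixed dimension: proof of Theorem 5(ii)

By projecting reproductions onto a subspace, we see that $\mathcal R_n(d,\beta)$ is nondecreasing in $d$. So for $r=1$ the claim follows from (i). For $r\ge2$, put $s=r-1$ and use the round sphere, with $t_0$ and $f^*$ as in Section 4.1. We reduce the problem to lossless coding and follow Rissanen's parameter count [18].

Let $\gamma_j$ now be the Funk–Hecke coefficients of $K(\omega,t_0\theta)/f^*$. Every term in the power series of $e^{\beta t_0\omega\cdot\theta}$ is positive definite. Keeping only the $j$-th term gives
$$\gamma_j\ge\frac{e^{-\beta}(\beta t_0)^j}{j!\,\ell_jh_j}\ge e^{-Cj\log(j+1)}.$$

Take $m=\lfloor c_0\log n/\log\log n\rfloor$ and $p=\sum_{j\le m}h_j$. Let $w=(w_j)$ be uniform on the ball of radius $m^{-1/2}$ in $\mathbb R^p$. Then $1+\sum_j\langle w_j,\Phi_j(\theta)\rangle$ is a probability density with respect to $\sigma$. Let $Q_w$ be the law of $t_0\theta$ under it. By Funk–Hecke, on $S^s$,
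$$f_{Q_w}=f^*\varphi_w,\qquad\varphi_w=1+\sum_{j\le m}\gamma_j\langle w_j,\Phi_j\rangle .$$
For the source $P_w=\varphi_w\sigma$, this gives $F_\beta(P_w)\le-E_{P_w}\log(f^*\varphi_w)$.

The function $L=\int\prod_i(K(X_i,y_i)/f^*)\,M(dy)$ is a sub-probability density with respect to $\sigma^n$. By (10), the redundancy averaged over $w$ is at least
$$E\log\frac{\prod_i\varphi_w(X_i)}{L}\ge I(w;X_1^n).$$

The estimator $\hat w_j=(h_j/\gamma_j)\,n^{-1}\sum_i\Phi_j(X_i)$ is unbiased. Its total mean squared error is at most $n^{-1}\sum_jh_j^2/\gamma_j^2\le n^{-1/2}$, if $c_0$ is small. The prior ball contains a cube of side $2/\sqrt{mp}$, so the Gaussian maximum entropy bound gives
$$I(w;X_1^n)\ge p\log\frac2{\sqrt{mp}}-\frac p2\log\frac{2\pi e}{p\sqrt n}\ge cp\log n.$$
Since $p\asymp(\log n/\log\log n)^{r-1}$, the claim follows. □

## 6 Conclusion

At a fixed slope, the class of all i.i.d. sources on the unit ball needs only a small model of codebooks. Its size is governed by the dimension of the set on which optimal reproductions lie, and that dimension is bounded by the slope. Lossy MDL finds a model of this size from the data. For non-integer $\beta$, it attains the minimax order of redundancy in the range of Theorem 5(i).

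Several questions remain. We have not determined the exponent when $\beta\ge2$ is an integer, nor the exact order when $d<(\log n)^{r-1}$. An explicit constant in Theorem 2 would allow the slope to grow with $n$. Finally, the codebook distribution has a short description, but the encoder still searches exponentially many codewords.

## A Proof of Lemma 4

Write $z=(u,v)$ with $u\in\mathbb R^{s+1}$, and $\Phi=(b_1\omega,\Psi)$. Then $|\Psi|\le\tau$ and $|b_1-1|\le\tau^2$. Assume $\beta\tau^2\le1/2$.

### A.1 Maximizing over $v$

We have $\partial_v^2J=\beta^2\mathrm{Cov}(\Psi)-\beta I\le-\frac\beta2I$. The maximizer $v(u)$ is the fixed point of the $\frac12$-contraction $v\mapsto\int\Psi\,d\sigma_{(u,v)}$. It satisfies $|v(u)|\le\tau$ and is $2\beta\tau$-Lipschitz in $u$.

Let $u=t\theta$ with $t\ge0$. Suppose $v=(b_j\gamma_j\Phi_j(\theta))_{2\le j\le m}$ with all $\gamma_j\ge0$. The density of $\sigma_{(u,v)}$ is then proportional to
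$$\exp\Big\{\beta\Big(b_1tG_1+\sum_{j=2}^mb_j^2\gamma_jG_j\Big)(\omega\cdot\theta)\Big\},$$
which is positive definite. By Funk–Hecke, the image of $v$ under the contraction has the same form. Iterating from $v=0$ shows that $v(t\theta)$ has this form, with coefficients not depending on $\theta$. So $j_\tau(t)=J(t\theta,v(t\theta))$ does not depend on $\theta$, and
$$J(t\theta,v)\le j_\tau(t)-\tfrac\beta4|v-v(t\theta)|^2. \tag{17}$$

### A.2 Maximizing over $t$

With moments taken under $\sigma_{(t\theta,v(t\theta))}$,
$$j_\tau'=\beta b_1E[\omega\cdot\theta]-\beta t,\qquad j_\tau''=\beta^2b_1^2\,\mathrm{Var}(\omega\cdot\theta)-\beta-J_{tv}J_{vv}^{-1}J_{vt}.$$
Here $|J_{tv}|\le\beta^2\tau$ and $\|J_{vv}^{-1}\|\le2/\beta$. The tilted density is within a factor $e^{C\tau^2}$ of the one for $\tau=0$. So $j_\tau\to j_0$ in $C^2[0,1]$ as $\tau\to0$, uniformly in $m$.

By Section 4.1, we can therefore fix $\tau$ so that $j_\tau$ has a maximizer $t^*\in[t_0/2,1)$ with
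$$j_\tau(t^*)-j_\tau(t)\ge c(t-t^*)^2\quad\text{on }[0,1].$$
Let $\gamma_j$, for $j\ge1$, be the Funk–Hecke coefficients of the tilted density at $t^*$. This gives (c), once we note that $j_\tau'(t^*)=0$ means $t^*=b_1\gamma_1$, so that $(t^*\theta,v(t^*\theta))=z^*(\theta)$.

Every critical point of $J$ satisfies $z=\int\Phi\,d\sigma_z$, and so lies in the unit ball. This gives (a). The last display, (17) and the Lipschitz bound on $v$ give (b).

### A.3 The decay of $\gamma_j$

The tilted density at $z^*(\theta)$ is $e^g/\int e^gd\sigma$, where $g=\beta\sum_{l\le m}b_l^2\gamma_lG_l$ is positive definite and $|g|\le\beta$.

Let $2\le j\le2m$, $i=\lfloor j/2\rfloor$ and $k=\lceil j/2\rceil$. All terms in the expansion of $e^g$ are positive definite. Keeping one term of $g^2/2$ gives
$$\gamma_j\ge\tfrac12e^{-\beta}\beta^2\,b_i^2b_k^2\,\gamma_i\gamma_k\int G_iG_kG_j\,d\sigma .$$
Since $i+k=j$, comparison of leading coefficients shows that the integral is $\ell_i\ell_k/(\ell_jh_j)$. Hence there are constants $c_2\le1$ and $C_2\ge0$ with
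$$\gamma_j\ge c_2\,j^{-C_2}\gamma_i\gamma_k .$$

Put $A=9^{C_2}/c_2$, and choose $C_3$ with $Ae^{-C_3}\le t_0/2$. We claim that $\gamma_j\ge Aj^{C_2}e^{-C_3j}$ for $1\le j\le2m$. This holds for $j=1$, since $\gamma_1\ge t^*\ge t_0/2$. For $j\ge2$, induction and $ik\ge j^2/9$ give
$$\gamma_j\ge c_2\,j^{-C_2}A^2(j^2/9)^{C_2}e^{-C_3j}=Aj^{C_2}e^{-C_3j}.$$
This proves (d). □
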